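\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{deff}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\psitilde}{\widetilde{\psi}}
\newcommand{\Psitilde}{\widetilde{\Psi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}

\begin{document}

\title{Stability of $\ell^p$-analysis minimization without identifiable duals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
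\noindent
Signals with sparse frame coefficients can be reconstructed by minimizing the $\ell^p$-quasi norm of these coefficients, $0<p\leq1$. For non-tight frames the usual guarantees assume the restricted isometry property (RIP) with respect to a dual frame. A theorem of Ma uses the RIP of the frame itself, but it requires an identifiable dual and controllable frame bounds. In this paper we remove both assumptions. We prove stability under an RIP whose order is an explicit function of one number, the \emph{mismatch constant}, which compares synthesis sparsity with analysis sparsity. This covers localized frames and compactly supported shearlet frames. For large sparsity $s$ the order is asymptotically optimal, including its constant factor, once the mismatch constant exceeds an explicit value, and it is always asymptotically optimal up to an additive $s$. Further, we characterize the frames whose own RIP implies stable reconstruction by any method at all.
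\end{abstract}

\section{Introduction}

Let $x$ be an unknown element of a Hilbert space $\Hil$, and assume that all we have are data $y$ with $\|y-Ax\|\leq\eps$ for a linear map $A$ that is not injective. To single out $x$ one needs prior knowledge. In imaging one typically knows that the coefficients $\Psi x=(\langle x,\psi_\lambda\rangle)_{\lambda}$ with respect to a frame $\Psi$ are nearly sparse. The \emph{analysis formulation} of $\ell^p$-minimization exploits this by solving
\begin{align}
\min_{w}\|\Psi w\|_p^p\quad\text{subject to}\quad\|y-Aw\|\leq\eps. \tag{$\ell^p$-$\mathrm{P}_A^\eps$}\label{eq:P}
\end{align}
We call the reconstruction \emph{stable} if, for all such $x,y,\eps$, every solution $x^*$ obeys
\begin{align}
\|x-x^*\|^p\leq C_1\eps^p+C_2\frac{\sigma_s(\Psi x)_p^p}{s^{1-p/2}},\label{eq:stab}
\end{align}
where $\sigma_s(\cdot)_p$ is the error of the best $s$-term approximation in $\ell^p$. The standard hypothesis on $A$ is the following.

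\begin{deff}[\cite{CENR}]
Let $\Sigma_k$ be the set of linear combinations of at most $k$ elements of $\Psi$. The \emph{$\Psi$-RIP constant} $\delta_k$ of $A$ is the least $\delta\geq0$ with
\[
(1-\delta)\|w\|^2\leq\|Aw\|^2\leq(1+\delta)\|w\|^2\quad\text{for all }w\in\Sigma_k .
\]
\end{deff}

The $\Psi$-RIP concerns vectors that are \emph{synthesized} from few frame elements, whereas \eqref{eq:P} promotes vectors with few large \emph{analysis} coefficients. We ask when the $\Psi$-RIP nevertheless implies \eqref{eq:stab}, and of which order it has to be.

\subsection{Overview of related work}

\subsubsection*{Orthonormal bases and tight frames}
For orthonormal bases and $p=1$, Cai and Zhang \cite{CZ} found the sharp condition $\delta_{ts}<\sqrt{(t-1)/t}$, $t\geq4/3$. Zhang and Li \cite{ZLp} found the sharp bound on $\delta_{2s}$ for $p<1$. Tight frames were first treated by Cand\`es, Eldar, Needell and Randall \cite{CENR}. See \cite{LiLin} for $p<1$ and \cite{ZLD} for the extension of the Cai--Zhang bound to tight frames.

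\subsubsection*{General frames and the RIP of a dual}
Liu, Mi and Li \cite{LML} proved \eqref{eq:stab} for $p=1$ when $A$ has the RIP with respect to a dual of the analysis frame. Lin and Li \cite{LinLi} treated $0<p\leq1$ under a restricted $p$-isometry property for the canonical dual. These hypotheses involve a system which is often not explicitly known.

\subsubsection*{General frames and their own RIP}
The work closest to ours is that of Ma \cite{Ma}. There a dual frame $\Psitilde$ is called \emph{identifiable} if
\[
d_1|\langle w,\psi_\lambda\rangle|\leq|\langle w,\psitilde_\lambda\rangle|\leq d_2|\langle w,\psi_\lambda\rangle|\quad\text{for all }w,\lambda
\]
with constants $d_1,d_2>0$. The main result \cite[Theorem 2.8]{Ma} asserts \eqref{eq:stab} for finite frames with an identifiable dual and controllable frame bounds, for a restricted range of $s$, if a $\Psi$-RIP constant of order proportional to $s$ is below $1/2$. Identifiability is a rigid condition. It gives $\psi_\lambda^\perp=\psitilde_\lambda^\perp$, so that every $\psitilde_\lambda$ is a multiple of $\psi_\lambda$. We know of no earlier stability theorem under the $\Psi$-RIP alone that goes beyond this class.

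\subsection{Contribution}

We attach to each frame its mismatch constants $\Lambda_q$, $0<q\leq1$, and prove the following.
\begin{itemize}
\item[--] If $\Lambda_q<\infty$ for some $q\geq p$, then any RIP constant $\delta<1$ gives stability at an explicit order linear in $s$ (Theorem \ref{thm:main}). No identifiable dual is needed, the lower frame bound does not enter, $s$ is arbitrary and the frame may be infinite. For instance, $\delta_k\leq1/2$ with $k\geq(1+2.15\Lambda_1^2)s+2$ suffices for all $p$.
\item[--] This order is optimal in the sense of Theorem \ref{thm:sharp}. In the instance above with $p=1$, the factor $1+4(\sqrt3-1)^2\Lambda_1^2$ cannot be lowered for any prescribed bound $\Lambda_1\geq1$.
\item[--] We give a necessary and sufficient condition on an individual frame for its RIP to imply stability (Theorem \ref{thm:char}). It can fail for frames that are arbitrarily close to tight and have a sparse Gramian.
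\end{itemize}

Our proof writes the error as an average of sparse vectors. This idea goes back to Maurey \cite{Pis} and underlies both \cite{CZ} and Oliveira's transfer principle \cite{Oli}. We combine it with a pairwise independent selection of bounded size, which gives the right variance however coherent the frame is, and with an orthogonal projection that replaces the reconstruction formula.

\subsection{Outline}

Section \ref{sec:results} introduces the mismatch constant and states the results. They are proved in Section \ref{sec:proofs}, and Section \ref{sec:disc} lists what remains open.

\subsubsection*{Notation}
The space $\Hil\neq\{0\}$ is real or complex, and $A$ is a bounded operator into another Hilbert space. The frame $\Psi=(\psi_\lambda)_{\lambda\in I}$ is finite or countable, and $c_1,c_2$ are the optimal constants in $c_1\|w\|^2\leq\|\Psi w\|_2^2\leq c_2\|w\|^2$. For finite $T\subset I$ we put $\Hil_T=\spn\{\psi_\lambda:\lambda\in T\}$ and write $P_T$ for the orthogonal projection onto $\Hil_T$. The restriction of a sequence $h$ to $T$ is $h_T$.

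Estimate \eqref{eq:stab} is void unless $\Psi x\in\ell^p$. In that case \eqref{eq:P} has a solution, because the feasible set is weakly closed and the objective is coercive and, by Fatou's lemma, weakly sequentially lower semicontinuous.

\section{$\ell^p$-minimization with arbitrary frames}\label{sec:results}

\subsection{The mismatch constant}

We begin by measuring how far analysis sparsity is from implying synthesis sparsity.

\begin{deff}
For $0<q\leq1$ and $z\in\Hil$ let
\[
|z|_q=\inf\Big\{\Big(\sum_i\|a_i\|^q\Big)^{1/q}\,:\,z=\sum_i a_i,\ a_i\in\Sigma_1\Big\},
\]
where the sums are finite or countable. The \emph{mismatch constant} $\Lambda_q=\Lambda_q(\Psi)$ is the least number in $[0,\infty]$ such that $\sqrt{c_2}\,|z|_q\leq\Lambda_q\|\Psi z\|_q$ whenever $\Psi z\in\ell^q$.
\end{deff}

This number does not change when $\Psi$ is multiplied by a constant, and it is finite for every finite frame. Its definition involves no dual, but any dual gives a bound.

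\begin{prop}\label{prop:dual}
For every dual frame $\Psitilde$ we have
\[
\Lambda_q\leq\sqrt{c_2}\,\sup_\lambda|\psitilde_\lambda|_q\leq c_2\sup_\lambda\Big(\sum_{\lambda'}|\langle\psitilde_\lambda,\psitilde_{\lambda'}\rangle|^q\Big)^{1/q}.
\]
If $\Psitilde$ is identifiable, then $\Lambda_q\leq\sqrt{c_2}\sup_\lambda\|\psitilde_\lambda\|\leq c_2d_2$.
\end{prop}

\begin{proof}
The function $|\cdot|_q^q$ is countably subadditive. Apply this to $z=\sum_\lambda\langle z,\psi_\lambda\rangle\psitilde_\lambda$ and to $\psitilde_\lambda=\sum_{\lambda'}\langle\psitilde_\lambda,\psitilde_{\lambda'}\rangle\psi_{\lambda'}$, and use $\|\psi_{\lambda'}\|\leq\sqrt{c_2}$. In the identifiable case $\psitilde_\lambda\in\Sigma_1$ and $\|\psitilde_\lambda\|\leq d_2\|\psi_\lambda\|$.
\end{proof}

\begin{example}
i) Let $I=\mathbb Z^d$ and $|\langle\psi_\lambda,\psi_{\lambda'}\rangle|\leq C(1+|\lambda-\lambda'|)^{-r}$ with $r>d$. By \cite{FG} the Gramian of the canonical dual has the same order of decay. Hence $\Lambda_q<\infty$ for $d/r<q\leq1$.

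ii) Let $\Psi$ be a cone-adapted shearlet frame as in \cite[Theorem 5.13]{VP}. Its generators may be compactly supported, they have enough smoothness and vanishing moments, and the sampling is fine enough. By that theorem, $\Psi z\in\ell^1$ if and only if $z\in\Psi^*\ell^1$. The space $\{z:\Psi z\in\ell^1\}$ with the norm $\|\Psi z\|_1$ and the space $\Psi^*\ell^1$ with the quotient norm are Banach spaces continuously embedded in $\Hil$. The closed graph theorem thus gives $\Lambda_1<\infty$.

iii) If $P$ is an orthogonal projection, then the frame $(P\psi_\lambda)_\lambda$ of $P\Hil$ has mismatch constant at most $\Lambda_q(\Psi)$, as one sees by applying $P$ to $z=\sum_i a_i$. So the bounds in i) and ii) pass to all finite dimensional compressions, uniformly in the dimension.
\end{example}

\subsection{Stability for the analysis formulation}

For $0<\delta<1$, $0<q\leq1$ and $K>0$ we set
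\[
\Gamma=\sqrt{\frac{1+\delta}{1-\delta}},\qquad
\theta_q=\sup_{0<\nu<1}\nu^{2/q-2}(1-\nu),\qquad
\rho_q(\delta,K)=\Big(\sqrt{\theta_q}\,(\Gamma-1)K\Big)^{2q/(2-q)} .
\]
We have $\theta_1=1$, and for $q<1$ the supremum is attained at $\nu=(2-2q)/(2-q)$.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a frame, $0<p\leq q\leq1$ and $0<\delta<1$. Let $0<K<\infty$ satisfy
\[
K\geq2^{1/q}\Lambda_q,\qquad\text{or}\qquad K\geq\sqrt{c_2}\,\sup_\lambda\|\psitilde_\lambda\|\ \text{ for an identifiable dual }\Psitilde .
\]
Suppose that $s,M\in\N$ and
\begin{align}
\delta_{s+M+1}\leq\delta,\qquad M>\rho_q(\delta,K)\,s.\label{eq:cond}
\end{align}
Then every solution of \eqref{eq:P} satisfies \eqref{eq:stab}. More precisely, let $B=(M/s)^{1/q-1/2}/(\sqrt{\theta_q}K)$, choose any $b$ with $\Gamma-1<b<B$, and let $D=(1+b)\sqrt{1-\delta}-\sqrt{1+\delta}>0$. Then one can take
\[
C_1=\Big(\frac{2(2+b)}{D}\Big)^p,\qquad C_2=\frac{2}{B^p-b^p}\Big(\frac{(1+b)\sqrt{1+\delta}}{D\sqrt{c_2}}\Big)^p .
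\]
\end{theorem}

The second inequality in \eqref{eq:cond} is equivalent to $\Gamma<1+B$, so such a $b$ exists.

\begin{rem}\label{rem:compare}
Theorem \ref{thm:main} applies to all frames admitted in \cite{Ma}, with $K=c_2d_2$. The order printed in \cite{Ma} changes when $\Psi$ is multiplied by a constant, although neither the RIP nor the minimizers do, so we do not compare its numerical value with ours. We compare with three other results instead.
\begin{itemize}
\item[i)] An identifiable dual has the same RIP constants as $\Psi$, so \cite[Theorem 1]{LML} applies for $p=1$. If its two RIP constants are bounded by $\delta$, it needs an order above $(\Gamma+1)^2c_2\widetilde c_2s$, where $\widetilde c_2\geq1/c_2$ is the upper frame bound of $\Psitilde$. Our order is at most $s+(\Gamma-1)^2c_2\widetilde c_2s+2$, which is always smaller.
\item[ii)] For Parseval frames and $p=1$, the bound of \cite{CZ,ZLD} at order $ts$ reads $\Gamma<\sqrt t+\sqrt{t-1}$. Ours, at order $ts+1$, reads $\Gamma<1+\sqrt{t-1}/\sup_\lambda\|\psi_\lambda\|$. Our threshold is lower if the frame contains a unit vector, and higher if all $\|\psi_\lambda\|\leq1/2$.
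\item[iii)] For an orthonormal basis and $p=q=1/2$ we obtain $\delta_{2s+1}\leq0.856$. The sharp bound of \cite{ZLp} on $\delta_{2s}$ is about $0.858$.
\end{itemize}
\end{rem}

\subsection{Optimality of the order}

On the class of frames with $\Lambda_p\leq\Lambda$, Theorem \ref{thm:main} asks for the order $(1+\rho_*)s+O(1)$, where $\rho_*=\rho_p(\delta,2^{1/p}\Lambda)$. The next result is the corresponding lower bound.

\begin{theorem}\label{thm:sharp}
Let $0<p\leq1$, $0<\delta<1$, $\Lambda>0$ and $t>0$. Assume that
\[
\text{a)}\ \ t<\rho_*,\qquad\text{or}\qquad\text{b)}\ \ t<1+\rho_*\ \text{ and }\ \rho_*>\frac{(2-p)\Gamma+2-2p}{p}.
\]
Then for all sufficiently large $s$ and every $C>0$ there are a finite real frame with $c_2=1$ and $\Lambda_p\leq\Lambda$, a matrix $A$ with $\delta_{\lceil ts\rceil}\leq\delta$, and a signal $x$, such that every solution of \eqref{eq:P} with $y=Ax$ and $\eps=0$ satisfies
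\[
\|x-x^*\|>C\,\sigma_s(\Psi x)_p .
\]
\end{theorem}

Thus, for each $p$ and $\delta$, the factor $1+\rho_*$ is exact as soon as $\Lambda$ is large enough. For $p=1$ and $\delta=1/2$ this is the case for all $\Lambda\geq0.9$. Some restriction in b) is necessary, see Remark \ref{rem:small}.

\subsection{Frames for which the $\Psi$-RIP suffices}

Theorem \ref{thm:sharp} is about the worst frame in a class. To decide the question for a single frame, we allow building blocks from $\Sigma_l$ and define
\[
\|z\|_{(l)}=\sup\big\{|\langle z,w\rangle|\,:\,w\in\Hil,\ |\langle a,w\rangle|\leq\|a\|\text{ for all }a\in\Sigma_l\big\}\in[0,\infty].
\]
By the bipolar theorem this is the gauge of the closed convex hull of $\{a\in\Sigma_l:\|a\|\leq1\}$. Clearly $\|z\|_{(1)}\leq|z|_1$.

\begin{theorem}\label{thm:char}
Let $0<q\leq1$ and let $\Psi$ be a frame such that $\Psi z\in\ell^q$ for some $z\neq0$. The following are equivalent.
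\begin{itemize}
\item[i)] There are $l\in\N$ and $\mu>0$ with $\|z\|_{(l)}\leq\mu\|\Psi z\|_q$ for all $z\in\Hil$.
\item[ii)] For all $\delta\in(0,1)$ and $p\in(0,q]$ there are $C_0,C_1,C_2$ such that \eqref{eq:stab} holds for every $s$ and every $A$ that has $\delta_k\leq\delta$ for some $k\geq C_0s^{2/q-1}$.
\item[iii)] There are $s,k\in\N$, $\delta\in(0,1)$ and $C>0$ such that every $A$ with $\delta_k\leq\delta$ admits a map $\mathcal R$ with
\[
\|x-\mathcal R(Ax)\|\leq C\sigma_s(\Psi x)_q\quad\text{for all }x\in\Hil,
\]
whereas the operator $A=0$ admits no such map.
\end{itemize}
\end{theorem}

The last clause of iii) only excludes estimates that hold without measuring anything. For $q=1$, one non-trivial guarantee, for any decoder and an arbitrarily strong RIP, therefore forces stability of \eqref{eq:P} for all $p$, $s$ and $\delta$ at an order linear in $s$. Finite frames always satisfy i), and there it is the size of the constants that matters. For bases we can make this quantitative.

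\begin{cor}\label{cor:riesz}
Let $\Psi$ be a Riesz basis and $\kappa=c_2/c_1$. For each $q$, the statements of Theorem \ref{thm:char} hold if and only if $\Lambda_1<\infty$. Moreover, if $0<\delta<1$ and $k<(\delta\Lambda_1/(3\kappa))^2$, then some $A$ with $\delta_k\leq\delta$ annihilates a signal that has exactly one non-zero analysis coefficient.
\end{cor}

So the quadratic dependence on $\Lambda_1$ in Theorem \ref{thm:main} is needed for \emph{every} well-conditioned basis, already at $s=1$.

\begin{example}
Let $Q$ be the adjacency operator of the $d$-regular tree, $d\geq3$. It has norm $2\sqrt{d-1}$ by \cite{Kes}. Put $G=\mathrm{Id}-Q/d$ and $\psi_\lambda=G^{1/2}e_\lambda$. These unit vectors form a Riesz basis with frame bounds $1\pm2\sqrt{d-1}/d$. Each row of the Gramian $G$ has $d+1$ non-zero entries and absolute sum $2$. However, $Q/d$ is stochastic, so $G^{-1}=\sum_{j\geq0}(Q/d)^j$ has infinite row sums. Hence $|\psitilde_\lambda|_1=\infty$ and $\Lambda_1=\infty$. By Corollary \ref{cor:riesz}, no condition $\delta_k\leq\delta$ with $\delta>0$ guarantees the recovery even of $1$-sparse signals. In particular, frame bounds and sparsity of the Gramian cannot replace the mismatch constant.
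\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We need four lemmas. The first says that a pairwise independent selection can be arranged so that its size never exceeds an integer bound on its mean by more than one. Related extremal problems are studied in \cite{RN}, and the exchange step in the proof is in the spirit of the local search analysis in \cite{CEZ}.

\begin{lemma}\label{lem:pair}
Let $M\in\N$ and $\pi\in[0,1]^n$ with $\sum_i\pi_i\leq M$. There are pairwise independent $\{0,1\}$-valued random variables $X_1,\dots,X_n$ with $\E X_i=\pi_i$ such that $\sum_iX_i\leq M+1$ always.
\end{lemma}

\begin{proof}
We have to show that $((\pi_i)_i,(\pi_i\pi_j)_{i<j})$ is a convex combination of the vectors $((\chi_i)_i,(\chi_i\chi_j)_{i<j})$, where $\chi\in\{0,1\}^n$ has at most $M+1$ ones. Let $\mathcal P=\{y\in[0,1]^n:\sum_i y_i\leq M\}$. By the separation theorem it suffices to find, for each multilinear polynomial $f$ of degree at most two, such a $\chi$ with $f(\chi)\leq\min_{\mathcal P}f$.

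Take a minimizer $y\in\mathcal P$ whose set $F$ of non-integer coordinates is as small as possible. We may assume $F\neq\emptyset$. Then $\sum_i y_i=M$. Otherwise $f$, which is affine in each variable, would be constant in a coordinate $i\in F$, and we could set $y_i=0$. Hence $m=\sum_{i\in F}y_i$ is an integer with $0<m<|F|$.

Small steps from $y$ in the directions $\pm(e_i-e_j)$ and $-e_i$, $i,j\in F$, remain in $\mathcal P$. By the first and second order conditions, for $\Delta$ supported on $F$,
\[
f(y+\Delta)=f(y)-\gamma\sum_i\Delta_i-Q(\Delta,\Delta),
\]
where $\gamma\geq0$ and $Q$ is a symmetric bilinear form with $Q_{ii}=0$ and $Q_{ij}\geq0$.

Among the sets $S\subset F$ with $|S|=m+1$ choose one for which $\Delta=1_S-y1_F$ maximizes $Q(\Delta,\Delta)$. The vector $\chi=y+\Delta$ lies in $\{0,1\}^n$ and has $M+1$ ones, and $f(\chi)=f(y)-\gamma-Q(\Delta,\Delta)$. Write $\Delta=u-w$ with $u=(1-y)1_S$ and $w=y1_{F\setminus S}$. Put $\alpha=\sum_jw_j$, so that $\sum_iu_i=\alpha+1$. If $\alpha=0$, then $Q(\Delta,\Delta)=Q(u,u)\geq0$ and we are done.

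Let $\alpha>0$. Exchanging $i\in S$ for $j\in F\setminus S$ does not increase $Q(\Delta,\Delta)$, which means $Q(\Delta,e_j-e_i)\leq Q_{ij}$. We multiply by $u_iw_j$ and sum to get
\[
(\alpha+1)Q(\Delta,w)-\alpha Q(\Delta,u)\leq Q(u,w),\qquad\text{that is,}\qquad\alpha Q(\Delta,\Delta)\geq-Q(w,w).
\]
Since $y-w\in\mathcal P$, minimality of $y$ gives $\alpha\gamma\geq Q(w,w)$. Adding the last two inequalities yields $\gamma+Q(\Delta,\Delta)\geq0$, so $f(\chi)\leq f(y)$.
\end{proof}

We apply this with the usual sampling probabilities, proportional to size and truncated at one.

\begin{lemma}\label{lem:sample}
Let $M\in\N$ and let $a_1,\dots,a_n\in\Hil$ satisfy $\|Aa_i\|^2\leq(1+\delta)\|a_i\|^2$. There is a random vector $\xi$ with $\E\xi=0$ such that $\xi+\sum_ia_i$ is always a linear combination of at most $M+1$ of the $a_i$, and
\[
V:=\E\|\xi\|^2\leq\theta_qM^{1-2/q}\Big(\sum_i\|a_i\|^q\Big)^{2/q},\qquad\E\|A\xi\|^2\leq(1+\delta)V.
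\]
\end{lemma}

\begin{proof}
Discard the zero vectors. If $n\leq M$, take $\xi=0$. Otherwise choose $\tau>0$ so that the numbers $\pi_i=\min\{1,\|a_i\|/\tau\}$ sum to $M$, and put $\xi=\sum_i(X_i/\pi_i-1)a_i$ with $X_i$ from Lemma \ref{lem:pair}. Pairwise independence gives
\[
V=\sum_i(\pi_i^{-1}-1)\|a_i\|^2,\qquad\E\|A\xi\|^2=\sum_i(\pi_i^{-1}-1)\|Aa_i\|^2\leq(1+\delta)V.
\]
With $\nu=\sum_i\pi_i^2/M\in(0,1)$ we have $V=\tau^2\sum_i\pi_i(1-\pi_i)=\tau^2M(1-\nu)$. By Jensen's inequality,
\[
\sum_i\|a_i\|^q\geq\tau^qM\sum_i\frac{\pi_i}{M}\,\pi_i^{q-1}\geq\tau^qM\nu^{q-1}.
\]
Eliminating $\tau$ gives the claimed bound with $\nu^{2/q-2}(1-\nu)\leq\theta_q$ in place of $\theta_q$.
\end{proof}

The next lemma contains the main estimate.

\begin{lemma}\label{lem:rip}
Let $\delta_{s+M+1}\leq\delta$, $|T|\leq s$, $b>\Gamma-1$ and $e\geq0$. If $z\in\Hil$ and $f\in\Hil_T$ satisfy
\begin{align}
\sqrt{\theta_q}\,M^{1/2-1/q}\,|z-f|_q\leq\frac{\|P_Tz\|}{b}+e,\label{eq:hyp}
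\end{align}
then
\[
\big((1+b)\sqrt{1-\delta}-\sqrt{1+\delta}\big)\|z\|\leq(2+b)\|Az\|+(1+b)\sqrt{1+\delta}\,e .
\]
\end{lemma}

\begin{proof}
We may assume that $z-f=\sum_ia_i$ is a finite sum with $a_i\in\Sigma_1$, and that \eqref{eq:hyp} holds with $(\sum_i\|a_i\|^q)^{1/q}$ in place of $|z-f|_q$. Indeed, for any larger value of $e$ this is true for all late truncations $f+\sum_{i\leq n}a_i$ of a nearly optimal representation, and the conclusion is continuous in $z$ and $e$.

Put $L=1-\delta$, $U=1+\delta$, $g=1+b$, $v=P_Tz$, $r=z-v$ and $\beta=\|v\|/b$. Take $\xi$ from Lemma \ref{lem:sample}, so that $V\leq(\beta+e)^2$ and $V_A:=\E\|A\xi\|^2\leq UV$. The vectors $w_1=r+(g/b)v$ and $w_2=r-v/b$ satisfy
\[
gw_1+w_2=(g+1)z,\qquad\|w_1\|^2=\|r\|^2+g^2\beta^2,\qquad\|w_2\|^2=\|r\|^2+\beta^2 .
\]
Both differ from $\sum_ia_i$ by an element of $\Hil_T$, hence $w_j+\xi\in\Sigma_{s+M+1}$. Taking expectations in the $\Psi$-RIP gives
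\begin{align}
\|Aw_1\|^2+V_A\geq L(\|w_1\|^2+V),\qquad\|Aw_2\|^2+V_A\leq U(\|w_2\|^2+V).\label{eq:two}
\end{align}
Let $Z^2=\|r\|^2+(g^2+1)\beta^2$ with $Z\geq0$, and note that $Z\geq\|z\|$ and $Z\geq g\beta$. We subtract the second inequality in \eqref{eq:two} from $g^2$ times the first one and use $V_A\leq UV$. This yields
\begin{align*}
g^2\|Aw_1\|^2-\|Aw_2\|^2&\geq(g^2L-U)\|r\|^2+(g^4L-U)\beta^2-g^2(U-L)V\\
&=(g^2L-U)Z^2-g^2(U-L)(V-\beta^2)\\
&\geq(g^2L-U)Z^2-U(2geZ+g^2e^2)\\
&=g^2LZ^2-U(Z+ge)^2 .
\end{align*}
For an upper bound let $E=(g+1)\|Az\|$. Then $g\|Aw_1\|\leq E+\|Aw_2\|$, and \eqref{eq:two} gives
\[
\|Aw_2\|^2\leq U\big(\|r\|^2+\beta^2+(\beta+e)^2\big)\leq U(Z+ge)^2 .
\]
Therefore $g^2\|Aw_1\|^2-\|Aw_2\|^2\leq E^2+2E\sqrt U(Z+ge)$. Together the two bounds give $g\sqrt L\,Z\leq E+\sqrt U(Z+ge)$. Since $g\sqrt L>\sqrt U$ and $Z\geq\|z\|$, the claim follows.
\end{proof}

The last lemma is a version of the standard cone constraint, cf.\ \cite{CENR,Ma}.

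\begin{lemma}\label{lem:cone}
Let $\Psi x\in\ell^p$, $z=x-x^*$ and $h=\Psi z$. Let $T$ index the $s$ largest entries of $h$ in modulus (with $T=I$ if $|I|<s$), and put $\eta^p=2\sigma_s(\Psi x)_p^p/(c_2^{p/2}s^{1-p/2})$. Then $\|Az\|\leq2\eps$ and, for $p\leq q\leq1$,
\[
\max\{\|h_T\|_q,\|h_{T^c}\|_q\}\leq\sqrt{c_2}\,s^{1/q-1/2}\,Y,\qquad\text{where }Y=(\|P_Tz\|^p+\eta^p)^{1/p}.
\]
\end{lemma}

\begin{proof}
Both $x$ and $x^*$ are feasible, so $\|Az\|\leq2\eps$ and $\|\Psi x-h\|_p\leq\|\Psi x\|_p$. If $S$ indexes the $s$ largest entries of $\Psi x$, the triangle inequality for $\|\cdot\|_p^p$ turns this into $\|h_{S^c}\|_p^p\leq\|h_S\|_p^p+2\sigma_s(\Psi x)_p^p$. The inequality remains true with $T$ in place of $S$.

Since $h_T=(\Psi P_Tz)_T$, we have $\|h_T\|_2\leq\sqrt{c_2}\|P_Tz\|$. Put $\alpha=\sqrt{c_2/s}\,Y$. H\"older's inequality gives $\|h_T\|_q^q\leq s\alpha^q$ and $\|h_{T^c}\|_p^p\leq s\alpha^p$. Moreover $\|h_{T^c}\|_\infty\leq\|h_T\|_2/\sqrt s\leq\alpha$, and so $\|h_{T^c}\|_q^q\leq s\alpha^q$.
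\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the notation of Lemma \ref{lem:cone}. There is $f\in\Hil_T$ with
\[
|z-f|_q\leq Ks^{1/q-1/2}Y.
\]
If $K\geq2^{1/q}\Lambda_q$, this holds for $f=0$. In the identifiable case it holds for $f=\sum_{\lambda\in T}h_\lambda\psitilde_\lambda$, because $z-f=\sum_{\lambda\notin T}h_\lambda\psitilde_\lambda$ and each $\psitilde_\lambda$ is a multiple of $\psi_\lambda$.

Thus the left-hand side of \eqref{eq:hyp} is at most $Y/B$. If $Y/B>\|P_Tz\|/b$, then $Y^p\leq(b/B)^pY^p+\eta^p$, that is, $Y/B\leq\eta(B^p-b^p)^{-1/p}$. In either case \eqref{eq:hyp} holds with $e=\eta(B^p-b^p)^{-1/p}$. Lemma \ref{lem:rip} now gives $D\|z\|\leq2(2+b)\eps+(1+b)\sqrt{1+\delta}\,e$. Taking $p$-th powers proves \eqref{eq:stab} with the stated constants.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

As in \cite{DG,CZ}, the matrix will be a multiple of a projection with one-dimensional kernel. The work lies in constructing the frame.

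\subsubsection*{Step 1: Parameters}
All assumptions are strict inequalities. Hence we can choose $g\in(1,\Gamma)$, $\nu,\omega\in(0,1)$, $\rho\in(0,\rho_*)$ and $\Lambda'\in(0,\Lambda)$ such that, with $b=g-1$,
\begin{align}
\frac{\rho^{1/p-1/2}}{2^{1/p}\,b\sqrt{\nu^{2/p-2}(1-\nu)}}<\omega^{1/p}\Lambda',\label{eq:par}
\end{align}
and such that $t<\rho$ in case a), while $t<1+\rho$ and $\rho(1-\nu)-\nu>g$ in case b). To do so, first take $\rho$ close to $\rho_*$, and then $(g,\nu,\omega,\Lambda')$ close to $(\Gamma,\frac{2-2p}{2-p},1,\Lambda)$. Let $k=\lceil ts\rceil$, and let $N$ be the least even integer above $\rho s/\nu$. Define $\alpha>0$ and a function $V$ by
\[
V(m)=\alpha^2N\Big(\frac Nm-1\Big),\qquad V(\rho s)=\frac1{bg}.
\]
Then $\alpha^2N\to\nu/((1-\nu)bg)$ as $s\to\infty$.

\subsubsection*{Step 2: The main vectors}
Let $W$ be a Euclidean space with orthonormal basis $f_1,\dots,f_s,e_0,e_1,\dots,e_N$. Put
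\[
\bar e=\frac1N\sum_{j=1}^Ne_j,\qquad v=\sqrt{\frac{b}{gs}}\sum_{i=1}^sf_i,\qquad r=\sqrt{\frac Ng}\,\bar e,\qquad z=v+r,
\]
so that $\|v\|^2=b/g$, $\|r\|^2=1/g$ and $\|z\|=1$. With $\chi_j=1$ for $j\leq N/2$ and $\chi_j=-1$ otherwise, define
\[
a_j=\frac1N\big(r+(1+\chi_j)v+\chi_jN^{1/4}e_0\big)+\alpha(e_j-\bar e),\qquad j=1,\dots,N,
\]
and set $x=\sum_{j\leq N/2}a_j$ and $x'=-\sum_{j>N/2}a_j$. Then $x-x'=z$, $x'\neq0$, $\langle x',f_i\rangle=0$ for all $i$, and
\[
H:=\sum_i|\langle x,f_i\rangle|^p=s^{1-p/2}(b/g)^{p/2}.
\]
Further, $\|a_j\|^2\leq\alpha^2+(4+\sqrt N)/N^2=(1+o(1))\alpha^2$, and $(N/2)^{1/p}\alpha/H^{1/p}$ tends to the left-hand side of \eqref{eq:par}. So for large $s$,
\begin{align}
\sum_{j\leq N/2}\|a_j\|^p\leq\omega H\Lambda'^p,\qquad\sum_{j>N/2}\|a_j\|^p\leq\omega H\Lambda'^p.\label{eq:cost}
\end{align}

\subsubsection*{Step 3: The distance from $z$ to sparse combinations}
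Let $w$ be the sum of a linear combination of $i\leq\min\{s,k\}$ of the vectors $f_1,\dots,f_s$ and of $\sum_j\beta_ja_j$, where at most $k-i$ of the $\beta_j$ are non-zero. Put $\beta=\frac1N\sum_j\beta_j$ and $\beta'=\frac1N\sum_j\chi_j\beta_j$. By orthogonality,
\[
\|z-w\|^2\geq\frac{(1-\beta)^2}{g}+\Big(1-\frac is\Big)\frac bg(1-\beta-\beta')^2+\sqrt N\beta'^2+\alpha^2\Big(\sum_j\beta_j^2-N\beta^2\Big).
\]
For large $s$ we have $k\leq\rho s<N$ in case a), and $k\leq(1+\rho)s<N$ in case b). By the Cauchy--Schwarz inequality the last term is at least $\beta^2V(k-i)$. Minimizing over $\beta'$ gives
\[
(1+N^{-1/2})\|z-w\|^2\geq\Big(1-\frac{ib}{gs}\Big)(1-\beta)^2+V(k-i)\beta^2 .
\]
Minimizing over $\beta$ then yields
\[
\|z-w\|^{-2}\leq(1+N^{-1/2})\,\phi(i),\qquad\phi(i)=\frac1{1-ib/(gs)}+\frac1{V(k-i)} .
\]
If $i=k$, then $\beta=0$ and this holds with $1/V(0):=0$.

The function $1/V$ is increasing and convex on $[0,N)$. In case a) we obtain $\phi(i)\leq g+bg=g^2$. In case b) we increase $k$ to $(1+\rho)s$ in the definition of $\phi$. The resulting function is convex on $[0,s]$ and equals $g^2$ at $i=s$. Its value at $i=0$ tends to
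\[
1+bg\Big(1+\frac1{\rho(1-\nu)-\nu}\Big)<1+bg+b=g^2 .
\]
Fix $g'\in(g,\Gamma)$. We have shown that for large $s$, all such $w$ satisfy $\|z-w\|\geq1/g'$. From now on $s$ is fixed.

\subsubsection*{Step 4: The frame and the matrix}
Embed $W$ in $\R^n$ and let $W_0=\spn\{x,x'\}$, which is two-dimensional. Choose independent, uniformly distributed unit vectors $u_0\in x^\perp$ and $u_1,\dots,u_{n-2}\in W_0^\perp$. Almost surely $\langle x',u_0\rangle\neq0$ and $u_1,\dots,u_{n-2}$ span $W_0^\perp$. By concentration on the sphere and a union bound, with probability tending to one all their mutual inner products and all their projections onto $W$ are $O(\sqrt{\log n/n})$.

Given $\zeta>0$, we can therefore fix $n$ and these vectors so that the projection onto $W$ of any linear combination $u$ of $k$ of them has norm at most $\zeta\|u\|$. Then $\|z-w-u\|^2\geq(1-\zeta^2)\|z-w\|^2$ for all $w\in W$. We take $\zeta$ with $\sqrt{1-\zeta^2}\geq g'/\Gamma$.

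For $J\in\N$ let $\Psi_J$ consist of
\begin{itemize}
\item[--] the vectors $f_1,\dots,f_s$ and $a_1/J,\dots,a_N/J$,
\item[--] $J$ copies of $(\omega H/J)^{1/p}u_0/\langle x',u_0\rangle$,
\item[--] $J$ copies of each of $J^{-3/4}u_1,\dots,J^{-3/4}u_{n-2}$.
\end{itemize}
The sets $\Sigma_l$ and the function $|\cdot|_p$ do not depend on $J$, and $c_2\to1$ as $J\to\infty$. By Step 3 and the choice of $\zeta$ we have $\dist(z,\Sigma_k)\geq1/\Gamma$. Let $A=\sqrt{1+\delta}\,(\mathrm{Id}-zz^T)$. Since $\|Aw\|^2=(1+\delta)\|w\|^2\dist(z,\R w)^2$, it follows that $\delta_k\leq\delta$.

Write an arbitrary vector as $w=\xi x+\xi'x'+w'$ with $w'\in W_0^\perp$. With positive constants $c,C',C''$ independent of $J$, the triangle inequality and \eqref{eq:cost} give
\begin{align}
\|\Psi_Jw\|_p^p&\geq H|\xi|^p+\omega H|\xi'|^p+(cJ^{1-3p/4}-C')\|w'\|^p,\label{eq:lower}\\
|w|_p^p&\leq\omega H\Lambda'^p(|\xi|^p+|\xi'|^p)+C''\|w'\|^p.\nonumber
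\end{align}
For large $J$, the system $\Psi_J$ is thus a frame with $\Lambda_p(\Psi_J)\leq\sqrt{c_2}\,\Lambda'\leq\Lambda$.

\subsubsection*{Step 5: Failure of the reconstruction}
As $J\to\infty$ we have $\sigma_s(\Psi_Jx)_p\to0$ and $\|\Psi_Jx'\|_p^p\to\omega H$. The feasible points for $y=Ax$ and $\eps=0$ are $x-\xi z=(1-\xi)x+\xi x'$, $\xi\in\R$. By \eqref{eq:lower} and $|1-\xi|^p+|\xi|^p\geq1$, the objective at such a point is at least $\omega H+(1-\omega)H|1-\xi|^p$. Comparing with the feasible point $x'$ shows that $\xi\to1$ uniformly over all minimizers. Hence $\|x-x^*\|\to1$, and the frame $c_2^{-1/2}\Psi_J$ has all required properties for large $J$.\qed

\subsection{Proof of Theorem \ref{thm:char}}

Necessity rests on a rank one perturbation of the identity.

\begin{lemma}\label{lem:kill}
Let $0<\delta<1$. If $\|z\|_{(k)}>3\|z\|/\delta$, then there is an $A$ with $\delta_k\leq\delta$ and $Az=0$.
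\end{lemma}

\begin{proof}
Choose $w$ with $|\langle a,w\rangle|\leq\|a\|$ on $\Sigma_k$ and $|\langle z,w\rangle|>3\|z\|/\delta$. Put $Aa=a-\frac{\langle a,w\rangle}{\langle z,w\rangle}z$. Then $Az=0$ and $\|Aa-a\|\leq\delta\|a\|/3$ on $\Sigma_k$. It remains to note that $(1\pm\delta/3)^2\in[1-\delta,1+\delta]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
\emph{i) implies ii).} Let $\delta_{l(M+1)}\leq\delta$. If $z=\sum_ia_i$ is a finite sum with $a_i\in\Sigma_l$, take $\xi$ from Lemma \ref{lem:sample} with exponent one. The $\Psi$-RIP applied to $z+\xi$ gives
\[
(1-\delta)(\|z\|^2+V)\leq\|Az\|^2+(1+\delta)V,\qquad V\leq\frac1M\Big(\sum_i\|a_i\|\Big)^2 .
\]
Every $z$ with $\|z\|_{(l)}<\infty$ is a limit of such sums with $\sum_i\|a_i\|\leq\|z\|_{(l)}$. We obtain the following form of the transfer principle of \cite{Oli}:
\[
(1-\delta)\|z\|^2\leq\|Az\|^2+\frac{2\delta}{M}\|z\|_{(l)}^2 .
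\]
For $z=x-x^*$, statement i) and Lemma \ref{lem:cone} turn this into
\begin{align}
\|z\|^p\leq\Big(\frac{2\eps}{\sqrt{1-\delta}}\Big)^p+\zeta^p(\|z\|^p+\eta^p),\qquad\zeta^2=\frac{2^{1+2/q}\,\delta\,c_2\mu^2s^{2/q-1}}{(1-\delta)M}.\label{eq:zeta}
\end{align}
The least $M\in\N$ with $\zeta\leq1/2$ satisfies $l(M+1)\leq C_0s^{2/q-1}$ with $C_0$ independent of $s$. For this $M$, \eqref{eq:zeta} gives \eqref{eq:stab} with constants independent of $s$ and $A$.

\emph{ii) implies iii).} Take $p=q$, $\delta=1/2$ and $\eps=0$, and let $\mathcal R$ select a solution of \eqref{eq:P}. The estimate in iii) then holds with $C=C_2^{1/q}s^{1/2-1/q}$. Any map as in iii) has $\mathcal R(0)=0$, so its existence implies
\begin{align}
\|z\|\leq C\sigma_s(\Psi z)_q\quad\text{for all }z\in\ker A.\label{eq:ker}
\end{align}
For a fixed $z\neq0$ with $\Psi z\in\ell^q$, this inequality fails when $s$ is large. So $A=0$ admits no such map.

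\emph{iii) implies i).} The map $\mathcal R=0$ fails for $A=0$, so there is $z_0$ with $\|z_0\|>C\sigma_s(\Psi z_0)_q$. We have
\[
\|z\|\leq\|\Psi z\|_q/\sqrt{c_1},\qquad\sigma_s(\Psi(z_0+z))_q^q\leq\sigma_s(\Psi z_0)_q^q+\|\Psi z\|_q^q .
\]
Hence there is $\tau>0$ such that $z_0+z$ violates the inequality in \eqref{eq:ker} whenever $\|\Psi z\|_q\leq\tau$. No $A$ with $\delta_k\leq\delta$ can annihilate one of these vectors. By Lemma \ref{lem:kill}, all $z$ with $\|\Psi z\|_q\leq\tau$ satisfy
\[
\|z\|_{(k)}\leq\|z_0+z\|_{(k)}+\|z_0\|_{(k)}\leq\frac3\delta\Big(2\|z_0\|+\frac{\tau}{\sqrt{c_1}}\Big).
\]
By homogeneity i) holds with $l=k$.
\end{proof}

\begin{rem}\label{rem:small}
With $q=l=1$ and $\mu=\Lambda_1/\sqrt{c_2}$, estimate \eqref{eq:zeta} gives stability as soon as $\delta_{M+1}\leq\delta$ and $M>8\Lambda_1^2s\,\delta/(1-\delta)$. For small $\Lambda_1$ and large $s$ this order is below $s$. Hence the lower bound on $\rho_*$ in Theorem \ref{thm:sharp} b) cannot simply be dropped.
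\end{rem}

\subsection{Proof of Corollary \ref{cor:riesz}}

Let $\Psitilde$ be the dual basis. Expansions are unique, so $|z|_1=\sum_\lambda|\langle z,\psitilde_\lambda\rangle|\,\|\psi_\lambda\|$. This function is convex and lower semicontinuous. By the Cauchy--Schwarz inequality $|a|_1\leq\sqrt{\kappa l}\,\|a\|$ on $\Sigma_l$, and therefore $|z|_1\leq\sqrt{\kappa l}\,\|z\|_{(l)}$ for all $z$. Proposition \ref{prop:dual} gives
\begin{align}
\Lambda_1\leq\sqrt{c_2\kappa l}\,\sup_\lambda\|\psitilde_\lambda\|_{(l)}\quad\text{for all }l\in\N.\label{eq:riesz}
\end{align}
Each $\Psi\psitilde_\lambda$ is a standard unit vector, so statement i) of Theorem \ref{thm:char} implies $\Lambda_1<\infty$. The converse follows from $\|z\|_{(1)}\leq|z|_1$ and $\|\Psi z\|_1\leq\|\Psi z\|_q$.

Finally, suppose that no $A$ with $\delta_k\leq\delta$ annihilates any $\psitilde_\lambda$. Lemma \ref{lem:kill} gives $\|\psitilde_\lambda\|_{(k)}\leq3/(\delta\sqrt{c_1})$ for all $\lambda$, and \eqref{eq:riesz} yields $\Lambda_1\leq3\kappa\sqrt k/\delta$. This contradicts the assumption on $k$.\qed

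\section{Discussion and future work}\label{sec:disc}

Whether the RIP of a frame controls \eqref{eq:P} is decided by whether analysis sparsity implies synthesis sparsity, in the sense of Theorem \ref{thm:char} i). An identifiable dual is the special case in which every dual vector is synthesized from a single frame element. The following questions are not settled here.
\begin{itemize}
\item[--] If $\rho_*$ is below the bound in Theorem \ref{thm:sharp} b), we only know that the optimal ratio of order to sparsity lies between $\rho_*$ and $1+\rho_*$.
\item[--] Theorem \ref{thm:sharp} concerns the class defined by $\Lambda_p$ alone, and its extremal frames are badly conditioned. More information on the frame can help, as Remark \ref{rem:compare} ii) shows. We do not know the optimal order in terms of both $\Lambda_p$ and $c_2/c_1$.
\item[--] For shearlets we have shown that $\Lambda_1$ is finite, but we have no numerical value. Bounds for the digital transforms used in practice would make \eqref{eq:cond} explicit for them.
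\end{itemize}

\end{document}
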